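# A Self-Expressive Analysis of Packing $d+2$ Lines in Dimension $d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Line packing asks for $N$ unit vectors in $\mathbb R^d$ or $\mathbb C^d$ whose largest absolute inner product is as small as possible. The regular simplex solves the case $N=d+1$. For $N=d+2$, Bukh and Cox found the optimum when $3\mid N$ over $\mathbb R$ and when $4\mid N$ over $\mathbb C$, while the other residue classes have been solved only in a few small dimensions. Here we solve every remaining class, over both fields, for all sufficiently large $d$, and show that the optimal packing is unique. Our approach comes from the analysis of self-expressive deep subspace clustering, where optimizing jointly over an embedding and its coefficient matrix makes the embedded points copy one another. A packing of $d+2$ lines is the coefficient matrix of a two-dimensional embedding. Over $\mathbb C$, the optimal embedding collapses exactly onto four points. Over $\mathbb R$, it concentrates at three points with exactly two exceptions, and the optimal lines are equiangular apart from at most two pairs.

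## 1 Introduction and Background

Packing lines through the origin is a classical problem of discrete geometry, with applications in coding and communication (Conway et al., 1996; Strohmer & Heath, 2003; Jasper et al., 2019). Given a field $\mathbb F\in\{\mathbb R,\mathbb C\}$, one seeks unit vectors $X=(x_1,\dots,x_N)$ in $\mathbb F^d$ that minimize the coherence
$$\mu(X)=\max_{i\ne j}|x_i^*x_j|.$$
Orthonormal vectors are optimal for $N\le d$, and the regular simplex is optimal for $N=d+1$ by the bound of Welch (1974). We study the next case. Throughout, $N=d+2$, and $\mu_{\mathbb F}(d)$ denotes the minimum coherence.

Bukh & Cox (2020) proved that
$$\frac1{\mu_{\mathbb R}(d)}\le\frac{2N}3-1,\qquad \frac1{\mu_{\mathbb C}(d)}\le\frac{(1+\sqrt3)N}4-1. \tag{1}$$
Equality holds when $3\mid N$ and $4\mid N$, respectively, so (1) is always correct up to an additive constant. Other exact results treat individual dimensions. Over $\mathbb R$, proofs are available for $d=2,3$ (Benedetto & Kolesar, 2006), for $d=4$ (Fickus et al., 2018), and, by computer-assisted classification, for $d=5,6$ (Mixon & Parshall, 2021). To our knowledge, no infinite family has been solved outside the two divisibility conditions.

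### 1.1 Self-Expressive Formulations

A matrix $Z$ is *self-expressive* with coefficients $C$ if $Z=ZC$ and $\operatorname{diag}(C)=0$. Haeffele, You & Vidal (2021) asked what happens when a norm of $C$ is minimized and $Z$ is also free, subject only to a normalization. They eliminated $C$ by duality and then optimized the geometry of $Z$. For the $\ell_1$ norm, the optimal embeddings are degenerate: each nonzero column duplicates another up to sign.

This degeneracy harms clustering, but in an extremal problem it can identify the solution. Let $G=X^*X$ and $C=I-G$. Since $G$ has nullity at least two, there is a $Z\in\mathbb F^{2\times N}$ with
$$Z=ZC,\qquad \operatorname{diag}(C)=0,\qquad ZZ^*=\tfrac N2I,\qquad \max_{i,j}|C_{ij}|=\mu(X). \tag{2}$$
Packing therefore leads to a self-expressive problem with a free embedding and an entrywise $\ell_\infty$ regularizer.

The passage to the null space of $G$ is due to Bukh and Cox. It was also used for frame energies by Glazyrin & Park (2020) and Xu & Xu (2021). From Haeffele et al. we take the plan of optimizing jointly and using the dual of the coefficient problem to show that embedded points coincide.

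### 1.2 Paper Contributions

We determine $\mu_{\mathbb R}(d)$, $\mu_{\mathbb C}(d)$ and the optimal packings in the remaining residue classes for all sufficiently large $d$. The exact values are roots of explicit algebraic equations, and their expansions are
$$\frac1{\mu_{\mathbb R}(d)}=2a-1+2\big(\sqrt{r+1}-1\big)^2+O(N^{-1})\qquad(N=3a+r,\ 0\le r\le2),$$
$$\frac1{\mu_{\mathbb C}(d)}=\frac{(1+\sqrt3)N}4-1-\frac{r(4-r)}{4\sqrt3\,N}+O(N^{-2})\qquad(N=4a+r,\ 0\le r\le3).$$
As in the stability method of Simonovits (1968), we first find the approximate structure and then make it exact. We do not compute the threshold on $d$, so finitely many dimensions remain open. Section 3 shows numerically that some threshold is needed.

**Notation.** The eigenvalues of a Hermitian matrix are $\lambda_1\ge\lambda_2\ge\cdots$. We write $\|E\|$ for the operator norm and $\|E\|_1=\sum_{i,j}|E_{ij}|$. The columns of $Z$ are $z_i$, and $\operatorname{sgn}(w)=w/|w|$. The set $\mathcal B_N$ consists of the Hermitian matrices in $\mathbb F^{N\times N}$ with all $|B_{ij}|\le1$. A *relabeling* permutes the indices and multiplies them by scalars of modulus one. It acts by $X\mapsto XP$, $Z\mapsto ZP$ and $B\mapsto P^*BP$.

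## 2 Theoretical Analysis

### 2.1 Freeing the Embedding

After the rescaling $B=I+C/\mu(X)$, equation (2) reads $ZB=(1+1/\mu(X))Z$. We relax it to the joint problem
$$\Lambda_N=\max\Big\{\tfrac2N\lambda_{\min}(ZBZ^*)\ :\ B\in\mathcal B_N,\ ZZ^*=\tfrac N2I\Big\}=\max_{B\in\mathcal B_N}\lambda_2(B), \tag{3}$$
where the second equality is the Courant–Fischer theorem.

A *maximizer* is a matrix $B\in\mathcal B_N$ with $\lambda_2(B)=\Lambda_N$. An *embedding* of $B$ is a matrix $Z$ with $ZZ^*=\frac N2I$ and $ZB=MZ$, where $M$ is a Hermitian $2\times2$ matrix with eigenvalues $\lambda_1(B),\lambda_2(B)$. All proofs are given in Section 5.

**Proposition 1.**

1. *Every packing satisfies $1+1/\mu(X)\le\Lambda_N$, with equality exactly when $I+(I-G)/\mu(X)$ is a maximizer. If a maximizer $B$ has unit diagonal and $\lambda_1(B)=\lambda_2(B)$, then $(\Lambda_NI-B)/(\Lambda_N-1)$ is the Gram matrix of a packing attaining equality.*
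2. *Let $B$ be a maximizer with embedding $Z$. There is a $2\times2$ matrix $W\succeq0$ of trace one such that*
$$B_{ij}=\operatorname{sgn}(z_i^*Wz_j)\quad\text{whenever } z_i^*Wz_j\ne0. \tag{4}$$
*If this $W$ is positive definite, then $\lambda_1(B)=\lambda_2(B)$.*

Multipliers such as $W$ are standard in eigenvalue optimization (Overton, 1988). Here they allow approximate knowledge of the embedding to determine entries of $B$ exactly.

### 2.2 The Effect of the Normalization

We next identify the geometry that (3) favors. Let $(D,\varphi)=(2,1/2)$ over $\mathbb R$ and $(D,\varphi)=(3,1/\sqrt3)$ over $\mathbb C$, and put
$$c_0=\frac{1+D\varphi}{D+1},\qquad c_1=\frac{2+3\varphi}{4(1+\varphi)^2},\qquad g(u)=\frac{(u-\varphi)^2(1-u)(u+1+2\varphi)}{2\varphi(1+\varphi)^2}.$$
The pair $(c_0,c_1)$ equals $(2/3,\,7/18)$ over $\mathbb R$ and $((1+\sqrt3)/4,\,3/8)$ over $\mathbb C$.

**Proposition 2.** *Let $Z$ be an embedding of $B\in\mathcal B_N$. Write $z_i=\rho_iv_i$ with $\rho_i\ge0$ and $|v_i|=1$. Then*
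$$c_0N^2-\tfrac N2(\lambda_1+\lambda_2)\ \ge\ \frac{(c_0-c_1)N}2\sum_i(\rho_i-1)^2+\sum_{i,j}\rho_i\rho_j\,g(|v_i^*v_j|)+\sum_{i,j}\Big(|z_i^*z_j|-\operatorname{Re}(B_{ij}z_j^*z_i)\Big). \tag{5}$$

Every summand on the right is nonnegative, so this is (1) with its error terms retained. The polynomial method behind it is known from work on projection constants and on the Bukh–Cox bound (König & Tomczak-Jaegermann, 1994; Glazyrin, 2019; Magsino et al., 2019; Deręgowska & Lewandowska, 2023).

Since $g$ vanishes on $[0,1]$ only at $\varphi$ and $1$, a good embedding concentrates on $D+1$ equiangular directions. The difficulty is that $N$ points may not divide evenly among them.

### 2.3 Real Packings

Let $N=3a+r$ with $r\in\{1,2\}$, and set
$$b=a+r,\qquad t=\sqrt{r+1}-1,\qquad\text{so that } t^2+2t=r.$$
For a partition $V_1,V_2,V_3$ of the indices, let $B^0$ have entries $1$ within classes and $-1$ between classes.

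Take classes of sizes $b,a,a$ and two distinct indices $x,y\in V_1$. For $0\le\tau\le a$, define $e(\tau)\in[0,1]^a$ by $e_j=\min\{1,\max\{0,\tau-j+1\}\}$. Its entries sum to $\tau$, and their squares sum to
$$\sigma=\sigma(\tau)=\lfloor\tau\rfloor+(\tau-\lfloor\tau\rfloor)^2.$$
Obtain $B(\tau)\in\mathcal B_N$ from $B^0$ by adding $2e(\tau)$ to the entries in $\{x\}\times V_2$, to those in $\{y\}\times V_3$, and to their transposes.

The matrix $B(\tau)$ commutes with the swap $x\leftrightarrow y$, $V_2\leftrightarrow V_3$. Let $\lambda^-(\tau)$ and $\lambda^+(\tau)$ be its largest eigenvalues on the vectors that are odd and even under this swap.

**Proposition 3.** *The numbers $\lambda^-(\tau)$ and $\lambda^+(\tau)$ are the largest roots of, respectively,*
$$(\lambda^2-4\sigma)(\lambda-2a)=8\tau^2, \tag{6}$$
$$\big(\lambda^2-b(\lambda+2a)+4\tau\big)\big(\lambda^2+4\tau-4\sigma\big)+4(b\tau-2\sigma)(\lambda+2a-2\tau)=0. \tag{7}$$
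*For large $N$ they coincide at exactly one $\tau^\star\in[0,a]$. We have $\tau^\star=ta+O(1)$, and the common value is $\lambda^\star=2a+2t^2+O(N^{-1})$.*

**Theorem 1.** *For all sufficiently large $N=d+2$ not divisible by $3$,*
$$\mu_{\mathbb R}(d)=\frac1{\lambda^\star-1}.$$
*The optimal packing is unique up to orthogonal maps and relabeling. Its Gram matrix is $(\lambda^\star I-B(\tau^\star))/(\lambda^\star-1)$.*

The vector $e(\tau^\star)$ has at most one fractional entry. Hence all but at most two pairs of lines meet at the same angle. In the embedding, $z_x$ and $z_y$ stay away from the three clusters and compensate for their unequal sizes.

### 2.4 Complex Packings

Over $\mathbb C$, small changes of phase can compensate for unequal clusters, and no point has to leave its cluster.

**Theorem 2.** *Let $N=d+2=4a+r$ with $0\le r\le3$, and let $n_1,\dots,n_4\in\{a,a+1\}$ sum to $N$. Let $\lambda^\star$ be the largest root of*
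$$\sum_{c=1}^4\frac1{\lambda-2n_c}=\frac1\lambda+\frac1{3\lambda-2N}. \tag{8}$$
*For all sufficiently large $N$, we have $\mu_{\mathbb C}(d)=1/(\lambda^\star-1)$ and*
$$\lambda^\star=\frac{(1+\sqrt3)N}4-\frac{r(4-r)}{4\sqrt3\,N}+O(N^{-2}).$$
*The optimal packing is equiangular, and it is unique up to unitary maps, complex conjugation and relabeling. Up to phases, its embedding consists of four points repeated $n_1,\dots,n_4$ times.*

## 3 Numerical Examples

Equations (6) and (7) can also be solved in small dimensions. The values below are illustrations and are not used in the proofs.

| $d$ | $\tau^\star$ | $1/(\lambda^\star-1)$ | Comparison |
|---|---|---|---|
| 2 | $1/2$ | $1/\sqrt2$ | known optimum |
| 3 | $1$ | $1/\sqrt5$ | known optimum |
| 5 | $1$ | $0.286$ | agrees with the known optimum |
| 6 | $1.72$ | $0.241$ | agrees with the known optimum |
| 8 | $1.38$ | $0.185$ | not optimal |

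For the last row, take the matrix $B(1)$ for $d=3$ and duplicate every index. The result has $\lambda_1=\lambda_2=2+2\sqrt5$, so it gives ten lines in $\mathbb R^8$ with coherence $1/(1+2\sqrt5)\approx0.183$. Thus one family accounts for the previously isolated optimal values, but Theorem 1 does not extend to every $d$.

## 4 Conclusions

Viewing a Gram matrix as the coefficient matrix of a free self-expressive embedding determines the optimal packing of $d+2$ real or complex lines in every sufficiently large dimension. It remains to find the exact thresholds. It would also be natural to treat $d+k$ real lines for $k\in\{3,7,23\}$, where the Bukh–Cox bound is again attained under a divisibility condition.

## 5 Proofs of Results in Main Paper

To prove a property of all maximizers for large $N$, we take an arbitrary sequence of maximizers with $N\to\infty$ and $r$ fixed, and show that the property eventually holds along a subsequence. Asymptotic notation refers to such a sequence.

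### 5.1 Proof of Proposition 1

*Part 1.* The matrix $G$ is positive semidefinite with nullity at least two. Hence $I+(I-G)/\mu(X)\in\mathcal B_N$ has $\lambda_1=\lambda_2=1+1/\mu(X)$. Conversely, under the stated conditions, $(\Lambda_NI-B)/(\Lambda_N-1)$ is positive semidefinite with unit diagonal and rank at most $d$. Its off-diagonal entries have modulus at most $1/(\Lambda_N-1)$.

*Part 2.* Fix $Z$. By (3), $B$ maximizes
$$\lambda_{\min}(ZB'Z^*)=\min_{W\succeq0,\ \operatorname{tr}W=1}\ \sum_{i,j}B'_{ij}\,z_j^*Wz_i$$
over $B'\in\mathcal B_N$. The sum is bilinear on a product of compact convex sets, so the minimax theorem gives a $W$ for which $(B,W)$ is a saddle point. Maximizing entry by entry gives (4). Also, $W$ minimizes $\operatorname{tr}(WZBZ^*)$, so its range lies in the lowest eigenspace of $ZBZ^*=\frac N2M$. If $W\succ0$, then $M$ is scalar. ∎

### 5.2 Proof of Proposition 2

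The traceless Hermitian $2\times2$ matrices over $\mathbb F$ form a Euclidean space of dimension $D$. In it, define the *Bloch vectors* $s_i=\sqrt2\,(v_iv_i^*-I/2)$. They are unit vectors, and
$$\langle s_i,s_j\rangle=2|v_i^*v_j|^2-1,\qquad\sum_i\rho_i^2=N,\qquad\sum_i\rho_i^2s_i=0.$$
Put $\kappa=1/(2\varphi(1+\varphi)^2)$ and $\xi=2u^2-1$. Expanding $g$ gives
$$u+g(u)=\kappa\big[-u^4+(1+2\varphi+3\varphi^2)u^2+\varphi^2(1+2\varphi)\big]=c_0+c_1\xi-\tfrac\kappa4\big(\xi^2-\tfrac1D\big).$$
Set $u=|v_i^*v_j|$, multiply by $\rho_i\rho_j$, and sum. The last term can be dropped, because
$$\sum_{i,j}\rho_i\rho_j\big(\langle s_i,s_j\rangle^2-\tfrac1D\big)=\Big\|\sum_i\rho_i\big(s_is_i^\top-\tfrac1DI\big)\Big\|_F^2\ge0.$$
With $S=\sum_i\rho_i\le N$, we obtain
$$\sum_{i,j}|z_i^*z_j|+\sum_{i,j}\rho_i\rho_j\,g(|v_i^*v_j|)\le c_0S^2+c_1\Big|\sum_i\rho_is_i\Big|^2. \tag{9}$$

For any unit vector $s$, the vectors $(\rho_i)_i$ and $(\rho_i\langle s_i,s\rangle)_i$ are orthogonal and have squared norm at most $N$. Bessel's inequality for the all-ones vector therefore gives $S^2+|\sum_i\rho_is_i|^2\le N^2$. So the right side of (9) is at most $c_0N^2-(c_0-c_1)(N^2-S^2)$.

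Finally,
$$N^2-S^2\ge N(N-S)=\tfrac N2\sum_i(\rho_i-1)^2,\qquad \tfrac N2(\lambda_1+\lambda_2)=\sum_{i,j}B_{ij}z_j^*z_i.$$
Combining these relations gives (5). ∎

### 5.3 Proof of Proposition 3

An odd vector has values $\xi,-\xi$ at $x,y$, restrictions $w,-w$ to $V_2,V_3$, and zeros elsewhere. With $p=\mathbf 1^\top w$, its eigenvalue equations are
$$\lambda\xi=2e^\top w,\qquad \lambda w=2p\mathbf 1+2\xi e.$$
For $\lambda\ne0$, eliminating $w$ gives the equivalent system $(\lambda-2a)p=2\tau\xi$ and $(\lambda^2-4\sigma)\xi=4\tau p$. It has a nonzero solution exactly when (6) holds. The largest root of (6) is at least $2a$, and for $a\ge2$ it increases strictly with $\tau$, since $\sigma\le a$ is increasing.

An even vector has value $\xi$ at $x,y$, and restriction $w$ to both $V_2$ and $V_3$. If it is an eigenvector with $\lambda\neq0$, it has a constant value $\eta$ on the rest of $V_1$. With $A=2\xi+(b-2)\eta$, the equations are
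$$\lambda\xi=A-2(\mathbf 1-e)^\top w,\qquad\lambda\eta=A-2\,\mathbf 1^\top w,\qquad\lambda w=-A\mathbf 1+2\xi e. \tag{10}$$
Eliminating $w$ and $\eta$ gives the equivalent system
$$(\lambda^2+4\tau-4\sigma)\xi=(\lambda+2a-2\tau)A,\qquad\big(\lambda^2-b(\lambda+2a)+4\tau\big)A=-4(b\tau-2\sigma)\xi,$$
which yields (7). In the coordinates $(\xi,\eta,-w)$, the matrix of (10) has nonnegative entries that are nonincreasing in $\tau$. By Perron–Frobenius, $\lambda^+$ is nonincreasing.

At $\tau=0$ both eigenvalues equal $2a+O(1)$, and $\|B(\tau)-B^0\|=O(\sqrt N)$. We may thus write $\tau=\theta a$ and $\lambda=2a+\delta$ with $\delta=O(\sqrt N)$. Equation (6) then gives $\delta=O(1)$ for $\lambda^-$. For $\lambda^+$, equation (7) becomes
$$a(3\delta-4r+4\theta)+\delta^2-r\delta=-\frac{4(b\tau-2\sigma)(\lambda+2a-2\tau)}{\lambda^2+4\tau-4\sigma}=O(a),$$
so again $\delta=O(1)$. Substituting back, we find, uniformly in $\theta\in[0,1]$,
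$$\lambda^-=2a+2\theta^2+O(N^{-1}),\qquad\lambda^+=2a+\tfrac13(4r-8\theta+2\theta^2)+O(N^{-1}).$$
The continuous, strictly increasing function $\lambda^--\lambda^+$ therefore equals $\frac43(\theta^2+2\theta-r)+O(N^{-1})$. It has exactly one zero, at $\theta=t+O(N^{-1})$. ∎

### 5.4 Proof of Theorem 1

We first solve the discrete problem that produces the constant $t$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$.

**Lemma 1.** *Let $N=3a+r\to\infty$ with $r\in\{1,2\}$. Suppose $\beta_1,\dots,\beta_N\in[0,1]^3$ satisfy*
$$\sum_i(\beta_{ik}-\beta_{il})^2\ge2a+2t^2-o(1)\qquad\text{for all }k\ne l. \tag{11}$$
*Then, along a subsequence, after permuting the three coordinates and replacing some $\beta_i$ by $\mathbf 1-\beta_i$, the following hold.*

- *There are indices $x,y$ with $\beta_x=(1,t,0)+o(1)$ and $\beta_y=(1,0,t)+o(1)$.*
- *The other indices split into sets $U_1,U_2,U_3$ of sizes $a+r-2,\,a,\,a$, with $\sum_c\sum_{i\in U_c}\|\beta_i-\mathbf e_c\|_1=o(1)$.*

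*Proof.* For $\{c,k,l\}=\{1,2,3\}$, say that index $i$ puts *load* $1-(\beta_{ik}-\beta_{il})^2$ on class $c$. By (11), every class has total load at most $a+y^\star+o(1)$, where
$$y^\star=r-2t^2=2t-t^2<1.$$

**Reduction to three splits.** Let $R_i$ be the largest coordinate of $\beta_i$ minus the smallest. Stretch $\beta_i$ affinely so that its coordinates are $1,p,0$ in some order, making any such choice if $R_i=0$. This moves each coordinate by at most $1-R_i$. It increases no load, and it lowers the sum of the loads by at least $1-R_i^2$.

Put $h(p)=p(1-p)$ and $L(p)=p+h(p)$. The stretched vector puts load $L(p)$ on the position of its $0$, load $L(1-p)$ on the position of its $1$, and no load on the third position. We regard it as one unit split between a pair of classes, with shares $p$ and $1-p$.

Fix a pair of classes. Let $p_i$ be the shares that its units give to its first class, and let $p$ be the fractional part of $\sum_i p_i$. Put
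$$\epsilon_i=\min(p_i,1-p_i),\qquad \epsilon=\min(p,1-p),\qquad \bar\epsilon=\max_i\epsilon_i,$$
with $\bar\epsilon=0$ if the pair has no units. Since $\sum_i\epsilon_i\ge\epsilon$,
$$\sum_ih(p_i)\ \ge\ \max\{h(\bar\epsilon),\,(1-\bar\epsilon)\epsilon\}\ \ge\ h(\epsilon)=h(p). \tag{12}$$
So the loads from this pair are at least those from a single split with shares $p,1-p$, plus integers whose sum is one less than the number of its units.

Consequently, the total load of class $c$ is at least $a+y_c$. Here $y_c$ is an integer $k_c$ plus the loads from three splits, one for each pair, and $k_1+k_2+k_3=r-3$.

**The reduced problem.** We minimize $\max_cy_c$ over such integers and splits. Call a split *proper* if its shares lie in $(0,1)$, and absorb the other splits into the integers.

The value $y^\star$ is attained by integers $(r-2,0,0)$ and two proper splits, on $\{1,2\}$ and $\{1,3\}$, each giving share $1-t$ to class 1. A value below one forces all integers to be nonpositive. Only finitely many integer choices therefore matter, and a minimum exists. It lies in $(0,y^\star]$, because $\sum_cy_c\ge r$. We consider a minimizer according to its number of proper splits.

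*At most one proper split.* The nonpositive integers sum to $r$ minus the number of proper splits. So $r=1$, there is one proper split, and all the integers vanish. Then $\max_cy_c\ge L(1/2)=3/4>4\sqrt2-5=y^\star$, which is impossible.

*Three proper splits.* A split putting load $u$ on one class puts load $F(u)=2\sqrt{1-u}-(1-u)$ on the other. The function $-F$ is strictly increasing and strictly convex on $(0,1)$. Vary the load $u$ that the split $\{1,2\}$ puts on class 1, and adjust the other two splits to keep $y_2$ and $y_3$ fixed. Then, for some constants $\gamma,\gamma'$,
$$y_1=k_1+u+F\big(\gamma'-F(\gamma-F(u))\big).$$
This is strictly concave in $u$, so $y_1$ can be lowered. Moving small shares from classes 2 and 3 to class 1 then leaves all three loads below their original values, a contradiction.

*Two proper splits.* The splits connect the three classes, so all $y_c$ are equal. Otherwise, moving small shares toward a less loaded class would lower the maximum. The common value lies in $(0,1)$. Hence both end classes have integer part zero and receive the same share $p$. The middle class has load $r-2+2L(1-p)=L(p)$, which gives $p^2+2p=r$. Thus $p=t$.

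The stated configuration is therefore the only minimizer up to permuting classes, and its three loads all equal $y^\star$.

**Stability.** By compactness, our reduced configurations converge along a subsequence to this minimizer. The two reductions thus lowered the total load by only $o(1)$. In particular, $\sum_i(1-R_i)=o(1)$, and the two ends of (12) differ by $o(1)$ for each pair.

For the pair $\{2,3\}$ we have $h(p)\to0$, so $\sum_i\epsilon_i=o(1)$. For each other pair, $\epsilon$ is bounded away from zero, and (12) forces $\bar\epsilon\ge\epsilon-o(1)$. One index then accounts for all but $o(1)$ of $\sum_ih(p_i)$. The remaining $\epsilon_i$ sum to $o(1)$, so this index gives share $1-t+o(1)$ to class 1.

Up to complementation, these two indices have vectors $(1,t,0)+o(1)$ and $(1,0,t)+o(1)$. A unit placed wholly in class $c$ corresponds to $\mathbf e_c$ or $\mathbf 1-\mathbf e_c$. The sizes of the sets $U_c$ follow because every total load equals $a+y^\star+o(1)$. ∎

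We now prove the theorem. Let $B$ be a real maximizer with embedding $Z$. Propositions 2 and 3 give
$$\lambda_2(B)\ge2a+2t^2-o(1),\qquad\lambda_1(B),\lambda_2(B)=\tfrac{2N}3+O(1). \tag{13}$$
Fix unit vectors $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ that sum to zero.

**Step 1: The embedding concentrates at three points.** By (13), each of the three terms on the right of (5) is $O(N)$. Hence $\sum_i(\rho_i-1)^2=O(1)$, and all but $O(1)$ indices have $\rho_i\ge1/2$. One such index $i_0$ satisfies $\sum_j\rho_jg(|v_{i_0}^\top v_j|)=O(1)$. Rotate $Z$ so that $v_{i_0}=\omega_1$.

The function $g(|\cos\theta|)$ is at least a positive constant times $\operatorname{dist}(\theta,\frac\pi3\mathbb Z)^2$. After sign changes, we therefore obtain a partition $V_1,V_2,V_3$, with $i\in V_{c(i)}$, such that
$$\sum_i|z_i-\omega_{c(i)}|^2=O(1). \tag{14}$$
The matrices $\omega_c\omega_c^\top$ are linearly independent and sum to $\frac32I$. So (14) and $ZZ^\top=\frac N2I$ give $|V_c|=N/3+O(\sqrt N)$.

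Let $B^0$ belong to this partition, and put $E=B-B^0$. All but $O(1)$ indices have $|z_i-\omega_{c(i)}|\le1/10$. For two such indices, $z_i^\top z_j$ has sign $B^0_{ij}$ and modulus at least $1/4$. Their summand in the last term of (5) is then at least $|E_{ij}|/4$. It follows that
$$\|E\|_1=O(N),\qquad\|E\|\le\sqrt{2\|E\|_1}=O(\sqrt N).$$

**Step 2: Reduction to Lemma 1.** Fix $\{c,k,l\}=\{1,2,3\}$, and put $f=\mathbf 1_{V_k}-\mathbf 1_{V_l}$ and $n=|f|^2$. If $v$ sums to zero on $V_c$, then $v^\top B^0v=(f^\top v)^2$. By Courant–Fischer,
$$\lambda_2(B)\le\ell:=\lambda_1(ff^\top+E)=n+O(\sqrt N).$$
The number $\ell$ satisfies $f^\top(\ell I-E)^{-1}f=1$. Expand the inverse in powers of $E/\ell$. Since $f^\top Ef=O(N)$ and $|Ef|^2=O(N^2)$, this gives
$$\ell=n+\frac{f^\top Ef}n+\frac{|Ef|^2}{n^2}+O(N^{-1/2}). \tag{15}$$

Order the indices by decreasing $\ell_1$ norm of the rows of $E$. Write $E=T+T^\top$ with $T$ upper triangular. Row $i$ of $T^\top$ has $\ell_1$ norm at most $\min(2i,\|E\|_1/i)=O(\sqrt N)$. Hence $|T^\top f|^2=O(N^{3/2})$, and (15) becomes
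$$\ell=|f+Tf/n|^2+o(1).$$

Define
$$\beta_{ik}=\mathbf 1[i\in V_k]+\frac1{2|V_k|}\sum_{j\in V_k}T_{ij}.$$
The entries of $T$ lie in $[-2,0]$ within classes and in $[0,2]$ between classes. So $\beta_i\in[0,1]^3$, and
$$\|\beta_i-\mathbf e_{c(i)}\|_1=\frac{3+o(1)}{2N}\sum_j|T_{ij}|,\qquad\sum_i\|\beta_i-\mathbf e_{c(i)}\|_1=O(1). \tag{16}$$
Both $2|V_k|$ and $2|V_l|$ equal $(1+o(1))n$. The bounded vectors $f+Tf/n$ and $(\beta_{ik}-\beta_{il})_i$ thus differ by $o(1)$ in $\ell_1$. Therefore $\lambda_2(B)\le\sum_i(\beta_{ik}-\beta_{il})^2+o(1)$, and (13) gives hypothesis (11).

**Step 3: Exactly two points escape.** Apply Lemma 1. Call $i$ *exceptional* if $\|\beta_i-\mathbf e_{c(i)}\|_\infty>1/10$. The indices $x,y$ are exceptional, and the lemma neither complements nor moves any nonexceptional index. By (16), the entries of $E$ between nonexceptional indices have total absolute value $o(N)$.

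An exceptional row of $E$ has $\ell_1$ norm $\Omega(N)$, so it is among the first $O(1)$ rows. It therefore differs from the corresponding row of $T$ in $O(1)$ entries. For such an index $i$, the average of $B_{ij}$ over $j\in V_k$ is $2\beta_{ik}-1+o(1)$.

Change the sign of each index complemented by the lemma, and redefine
$$V_1=U_1\cup\{x,y\},\qquad V_2=U_2,\qquad V_3=U_3.$$
Only $O(1)$ indices change, so (14) remains true. The class sizes are now $b,a,a$. The new matrix $E=B-B^0$ satisfies
$$\sum_{j\in V_2}E_{xj}=2ta+o(N),\qquad\sum_{j\in V_3}E_{yj}=2ta+o(N). \tag{17}$$
Its entries outside these two blocks and their transposes have total absolute value $o(N)$.

By (14), $Mz_j=\sum_iB_{ij}\omega_{c(i)}+O(\sqrt N)$, and by (13), $M=2aI+O(1)$. Hence, uniformly in $j\ne x,y$,
$$z_j=\omega_{c(j)}+o(1),\qquad z_x=\zeta_x+o(1),\qquad z_y=\zeta_y+o(1), \tag{18}$$
where $\zeta_x=\omega_1+t\omega_2$ and $\zeta_y=\omega_1+t\omega_3$.

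**Step 4: Duality removes the error.** Take $W$ from Proposition 1, and pass to a limit $W_\infty$. By (17), row $x$ of $B$ is neither identically $1$ nor identically $-1$ on $V_2$. By (4), the numbers $z_x^\top Wz_j$ for $j\in V_2$ include a nonpositive value and a nonnegative value. So (18) gives $\zeta_x^\top W_\infty\omega_2=0$. Likewise, $\zeta_y^\top W_\infty\omega_3=0$.

Together with $\omega_1+\omega_2+\omega_3=0$, these relations force
$$\big(\omega_k^\top W_\infty\omega_l\big)_{k,l}=w\begin{pmatrix}2t&-t&-t\\-t&1&t-1\\-t&t-1&1\end{pmatrix},$$
where $w>0$ because $\operatorname{tr}W_\infty=1$. The lower right $2\times2$ block is positive definite, so $W_\infty\succ0$. With $\gamma=(2t-t^2)w>0$, we also get
$$\zeta_x^\top W_\infty\omega_1=\zeta_x^\top W_\infty\zeta_x=\gamma,\qquad\zeta_x^\top W_\infty\omega_3=-\gamma,\qquad\zeta_x^\top W_\infty\zeta_y=(1-t)\gamma,$$
and symmetrically for $y$.

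All of these signs agree with $B^0$. For large $N$, equations (4) and (18) therefore show that $E$ vanishes outside $\{x\}\times V_2$, $\{y\}\times V_3$ and their transposes. Since $W\succ0$, we have also proved that **every** maximizer has $\lambda_1=\lambda_2$ once $N$ is large. Write $\lambda=\Lambda_N$.

**Step 5: Each block has at most one fractional entry.** Write $E_{xj}=2e_j$ for $j\in V_2$. Suppose that $e_j,e_l\in(0,1)$ for some $j\ne l$. Then (4) gives $z_x^\top Wz_j=z_x^\top Wz_l=0$. On the other hand, $ZB=\lambda Z$ gives
$$\lambda(z_j-z_l)=2(e_j-e_l)z_x.$$
Since $z_x^\top Wz_x>0$, it follows that $e_j=e_l$ and $z_j=z_l$.

Obtain $B'\in\mathcal B_N$ by adding a small $\varepsilon>0$ to $B_{xj},B_{jx}$ and subtracting it from $B_{xl},B_{lx}$. Then $ZB'Z^\top=ZBZ^\top=\lambda ZZ^\top$, so $B'$ is also a maximizer. By Step 4, $\lambda_1(B')=\lambda$. The rows of $Z$ attain this largest Rayleigh quotient, so $ZB'=\lambda Z=ZB$. But column $j$ of $Z(B'-B)$ is $\varepsilon z_x\ne0$, a contradiction.

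The same argument applies to $y$. After reordering $V_2$ and $V_3$, the two blocks of $E$ are therefore $2e(\tau)$ and $2e(\tau')$, with $\tau,\tau'=ta+o(N)$.

**Step 6: The two blocks are equal.** Let $Bv=\lambda v$, and let $m_c$ be the constant value of $B^0v$ on $V_c$. For $j\in V_2$ we have
$$\lambda v_j=m_2+2e_jv_x,\qquad\text{and hence}\qquad(\lambda^2-4\sigma(\tau))v_x=\lambda m_1+2\tau m_2.$$
Analogous equations hold for $V_3$ and $y$. In particular, $m=0$ implies $v=0$, so the vectors $m=(m_1,m_2,m_3)$ span a space of dimension at least two.

Put $q(\tau)=4\tau/(\lambda^2-4\sigma(\tau))$. Sum the first equation over $V_2$, using $\sum_{j\in V_2}v_j=-(m_1+m_3)/2$, and do the same for $V_3$. This gives
$$\tfrac\lambda2(1+q(\tau))\,m_1+(a+\tau q(\tau))\,m_2+\tfrac\lambda2m_3=0,$$
$$\tfrac\lambda2(1+q(\tau'))\,m_1+\tfrac\lambda2m_2+(a+\tau'q(\tau'))\,m_3=0.$$
These two equations must be proportional. Comparing coefficients gives $\psi(\tau)=\psi(\tau')$, where
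$$\psi(s)=\frac{a+sq(s)}{(1+q(s))^2}.$$
The function $\sigma$ is Lipschitz with derivative in $[0,2]$. For $s=ta+o(N)$, we thus have, almost everywhere,
$$\frac{dq}{ds}=\frac{1+o(1)}{a^2},\qquad\frac{d(sq)}{ds}=\frac{2t+o(1)}a,\qquad\frac{d\log\psi}{ds}=\frac{2t-2+o(1)}{a^2}<0.$$
Hence $\tau=\tau'$ and $B=B(\tau)$.

The matrix $B^0$ has only two positive eigenvalues, so $\lambda_3(B)\le\|E\|=O(\sqrt N)$. The two largest eigenvalues of $B$ are therefore $\lambda^-(\tau)$ and $\lambda^+(\tau)$. They are equal by Step 4, so $\tau=\tau^\star$. Every maximizer is thus a relabeling of $B(\tau^\star)$, and Proposition 1 completes the proof. ∎

### 5.5 Proof of Theorem 2

**Step 1: Matrices with four classes.** Let $S$ be a Hermitian $4\times4$ matrix with unit diagonal and entries of modulus one. Form $B$ by repeating index $c$ exactly $n_c$ times. In this step, the sizes are any integers $n_c=N/4+o(N)$ summing to $N$, and $\lambda=c_0N+o(N)$.

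On vectors summing to zero in each class, $\lambda I-B$ acts as $\lambda I$. On vectors constant in each class, its quadratic form is congruent to
$$K=\lambda\operatorname{Diag}(1/n_c)-S.$$
So $\lambda_1(B)=\lambda_2(B)=\lambda$ exactly when $K$ is the Gram matrix of four vectors in $\mathbb C^2$.

Put $p_c=n_c/(\lambda-n_c)=1/\sqrt3+o(1)$. These four vectors must have squared norms $1/p_c$ and pairwise inner products of modulus one. The Bloch vectors of their directions then have Gram matrix
$$\Gamma=2\operatorname{Diag}(1-p_c^2)+2pp^\top-\mathbf 1\mathbf 1^\top.$$
Four vectors in $\mathbb R^3$ are dependent, so $\det\Gamma=0$.

Conversely, suppose $\det\Gamma=0$. Three eigenvalues of $\Gamma$ tend to $4/3$, so it is the Gram matrix of four unit vectors in $\mathbb R^3$. Lifting these to $\mathbb C^2$ and rescaling produces $K$, and hence $S$. The Bloch vectors are unique up to $O(3)$, so $S$ is unique up to phases and complex conjugation.

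To evaluate the condition, put $T=\sum_c1/(1-p_c^2)$ and $R=\sum_cp_c/(1-p_c^2)$. The matrix determinant lemma shows that $\det\Gamma=0$ exactly when $R^2=(T-2)(T-3)$, that is,
$$(2T+2R-5)(2T-2R-5)=1.$$
The two factors equal $\lambda\sum_c(\lambda-2n_c)^{-1}-1$ and $3-2N/\lambda$. Thus a suitable $S$ exists exactly when
$$H_n(\lambda):=\sum_c\frac1{\lambda-2n_c}-\frac1\lambda-\frac1{3\lambda-2N}=0. \tag{19}$$

**Step 2: Balanced classes are best.** Away from the poles, $NH_n(Ns)$ and its derivatives converge to those of
$$\frac4{s-1/2}-\frac1s-\frac1{3s-2}.$$
This function has simple zeros at $(1\pm\sqrt3)/4$, and its derivative at $c_0$ is $16(36+20\sqrt3)>0$. Hence $H_n$ is strictly increasing when $\lambda/N$ is near $c_0$, and it has one zero there.

By strict convexity in each $n_c$, the sizes in $\{a,a+1\}$ uniquely minimize $H_n(\lambda)$, up to order. They therefore uniquely maximize this zero.

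For these sizes, the numerator of $H_n$ has degree three if $r\ne0$ and degree two if $r=0$. Its other zeros lie near $(1-\sqrt3)N/4$ and, when $r\neq0$, between $2a$ and $2a+2$. The zero near $c_0N$ is thus $\lambda^\star$. Since $\sum_c(n_c-N/4)^2=r(4-r)/4$, Taylor expansion gives
$$H_n(c_0N)=\frac{64\,r(4-r)}{(\sqrt3-1)^3N^3}+O(N^{-4}).$$
Dividing by the derivative, and using $(\sqrt3-1)^3(36+20\sqrt3)=16\sqrt3$, gives the stated expansion of $\lambda^\star$. In particular,
$$\Lambda_N\ge\lambda^\star\ge c_0N-O(N^{-1}). \tag{20}$$

**Step 3: Every point is near one of four points.** Let $B$ be any complex maximizer, with embedding $Z$. By (20), the right side of (5) is $O(1)$. Hence $\rho_i=1+o(1)$ uniformly, and
$$\sum_{i,j}g(|v_i^*v_j|)=O(1). \tag{21}$$

Pass to a weak limit $\nu$ of the empirical distribution of the Bloch vectors $s_i$. It has mean zero. By (21), distinct points of its support have inner product $2\varphi^2-1=-1/3$, so the support is finite. A support point of mass $m$ satisfies $m-(1-m)/3=0$. Thus $\nu$ is uniform on the vertices of a regular tetrahedron.

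By (21), each single index $i$ also has $N^{-1}\sum_jg(|v_i^*v_j|)=O(N^{-1})$. Any limit of individual Bloch vectors therefore has inner product $1$ or $-1/3$ with each vertex. These four inner products sum to zero, so the limit is itself a vertex. After changing phases, we obtain classes $V_c$ of size $N/4+o(N)$ and unit vectors $\omega_c\in\mathbb C^2$ such that
$$z_i=\omega_c+o(1)\quad\text{uniformly for }i\in V_c,\qquad|\omega_k^*\omega_l|=\varphi\quad(k\ne l).$$

Take $W$ from Proposition 1, and pass to a limit $W_\infty$. For each $k\ne l$, the last term of (5) supplies $i\in V_k$ and $j\in V_l$ with $B_{ij}=\operatorname{sgn}(\omega_k^*\omega_l)+o(1)$. By (4), the number $\overline{B_{ij}}\,z_i^*Wz_j$ is real. Therefore $\operatorname{tr}(P_lP_kW_\infty)$ is real, where $P_c=\omega_c\omega_c^*$.

Equivalently, $W_\infty$ is orthogonal to every commutator $\mathrm i[P_k,P_l]$. In Bloch coordinates, these are nonzero multiples of the cross products of the tetrahedron's vertices, which span $\mathbb R^3$. Hence $W_\infty=I/2$. For large $N$, it follows that $\lambda_1(B)=\lambda_2(B)=\Lambda_N$ and that (4) determines every entry of $B$. Thus
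$$\Lambda_Nz_j=\sum_iz_i\operatorname{sgn}(z_i^*Wz_j). \tag{22}$$

**Step 4: The collapse is exact.** Choose coordinates and phases so that $\omega_1=(1,0)^\top$ and the other $\omega_c$ are $(\varphi,\sqrt{2/3}\,\chi)^\top$, with $\chi$ ranging over the cube roots of unity. For $\zeta$ in a small disc about zero, let $\Phi_N(\zeta)$ be the second coordinate divided by the first coordinate of
$$\sum_iz_i\operatorname{sgn}\big(z_i^*W(1,\zeta)^\top\big).$$
The arguments of $\operatorname{sgn}$ stay away from zero. So $\Phi_N$ converges in $C^1$, as a map of real variables, to the corresponding ratio $\Phi$ for $\sum_c\omega_c\operatorname{sgn}(\omega_c^*(1,\zeta)^\top)$.

The first coordinate of this limiting sum is $1+\sqrt3+O(|\zeta|)$. Its second coordinate is
$$\sum_\chi\sqrt{\tfrac23}\,\chi\Big(1+\frac{\bar\chi\zeta-\chi\bar\zeta}{\sqrt2}\Big)+O(|\zeta|^2)=\sqrt3\,\zeta+O(|\zeta|^2).$$
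The derivative of $\Phi$ at zero therefore has norm $\sqrt3/(1+\sqrt3)<1$. For large $N$, the map $\Phi_N$ has Lipschitz constant below one on a fixed small disc, so it has at most one fixed point there.

By (22), the coordinate ratio of every $z_j$ with $j\in V_1$ is such a fixed point. These vectors are therefore proportional, and (22) shows that their norms agree. The same argument applies to each class. After changing phases, $Z$ is constant on each $V_c$.

By (4), $B$ now has the form considered in Step 1, so $\Lambda_N$ satisfies (19) with $n_c=|V_c|$. Step 2 and (20) force the sizes to be balanced and $\Lambda_N=\lambda^\star$. Step 1 then determines $B$ up to relabeling and conjugation. All entries of $B$ have modulus one, so the packing given by Proposition 1 is equiangular, optimal, and unique in the stated sense. ∎
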